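# A Sharp Population Threshold for Collective Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many agents it takes before nonlinear filtering stops paying off in continuous-time collective inference. There are $M$ independent agents with a known common law. Each is observed on $[0,T]$ through a function bounded by one, in white noise of variance $\sigma_w^2$, and the observation increments are anonymous. The target is the empirical average of a function bounded by one. Let $\kappa=T/\sigma_w^2$. As $\kappa\to\infty$, the worst case over models has a cutoff at
$$M_*=\frac{\kappa\log\kappa}{8\pi^2}.$$
For $M\ge(1+\epsilon)M_*$, no estimator improves the normalized mean-square error of the best linear filter by more than $C_\epsilon\kappa/M$, and this order is attained. For $M\le(1-\epsilon)M_*$, there are finite-state models in which the linear filter removes almost none of the prior variance and the Bayes filter removes almost all of it. It is also shown that, for a fixed finite-state model and $M\to\infty$, the collective filter of Kim, Taghvaei, Chen and Mehta, started at the prior, removes at most half of the prior variance.

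## 1. Introduction

Populations are often monitored through data that cannot be traced to individuals. Examples are unlabeled radar returns, epidemiological counts, and the total current through a patch of ion channels. Algorithms for such data have been derived from large deviations [13] and from Gaussian approximation [12].

Kim, Taghvaei, Chen and Mehta [8] derived a continuous-time collective filter for the empirical distribution of the hidden states, together with a feedback particle filter (FPF) that implements it. They argue that detailed Bayesian inference may bring little benefit once the number of agents is large, and they evaluate their filter by simulation. This leaves two questions. How large must the population be? And how much accuracy could a better algorithm gain?

Asymptotic optimality of simple filters for nearly Gaussian or nearly diffusive models is a classical subject [5, 9]. Cang [2] recently gave dimension-free estimates for a population conditioned on an aggregate output, with constants that depend on the signal bound and the time window. The closest quantitative results are central limit theorems. Those in Fisher information, from Johnson and Barron [7] and Johnson [6] to the dimension-free theorem of Maitre [10], depend on a Poincaré constant or a related spectral gap of the summand. Those in Wasserstein distance for bounded summands [4, 14] depend on the dimension, and their extremal examples are lattices. To my knowledge, no earlier work locates the population size at which linear estimation becomes nearly optimal uniformly over models.

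The main contribution here is to find that size, including its constant, for bounded observation functions and bounded targets on a finite horizon. At this size the Fisher information central limit theorem can still fail badly (Remark 2). The obstruction below the threshold is a lattice that Gaussian noise has not yet smoothed out, the phenomenon measured by the smoothing parameter of Micciancio and Regev [11].

Section 2 sets up the problem. Section 3 states the lower bound and the cutoff, and Section 4 compares the collective FPF with that bound. Section 5 constructs the extremal examples. Proofs are collected in the Appendix.

## 2. Problem formulation

### 2.1 Dynamic model

1. The states $X^1,\dots,X^M$ are independent copies of a Markov process $X$ with measurable paths and known law. The state space is arbitrary.
2. Agent $j$ generates $dZ^j_t=h(X^j_t)\,dt+\sigma_w\,dW^j_t$, with $Z_0^j=0$ and $|h|\le1$. The Wiener processes $W^j$ are independent of each other and of the states.
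3. The quantity to be estimated is $\mu_T(f)=\frac1M\sum_jf(X_T^j)$, where $|f|\le1$.

The signal-to-noise ratio of one agent is $\kappa:=T/\sigma_w^2$.

### 2.2 Collective filtering problem

Divide $[0,T]$ into $n$ equal intervals. As in [8], the estimator receives, for each interval, the empirical distribution of the $M$ observation increments. Let $R_{M,n}$ be $M$ times the least mean-square error achievable from these data. Put $\hat Z=\frac1M\sum_jZ^j$ and
$$R_M:=M\,\mathsf E\big|\mu_T(f)-\mathsf E[\mu_T(f)\mid \hat Z_t,\ t\le T]\big|^2 .$$
The following preliminary fact, proved in Appendix A.1, identifies $R_M$ as the optimal error in continuous time.

**Proposition 1.** *For every fixed model and $M$, $R_{M,n}\to R_M$ as $n\to\infty$.*

The best affine estimator based on $\hat Z$ has normalized error
$$R^{\rm lin}=\min_{u\in L^2[0,T]}\operatorname{Var}\Big(f(X^1_T)-\int_0^Tu_t\,dZ^1_t\Big),$$
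which does not depend on $M$. Clearly $R_M\le R^{\rm lin}\le\operatorname{Var}f(X_T)\le1$. The largest possible benefit of nonlinear filtering is
$$\Gamma(\kappa,M):=\sup\,(R^{\rm lin}-R_M)\in[0,1],$$
where the supremum is over all models and targets of Section 2.1 with the given $\kappa$.

### 2.3 Static form

Let $(\varphi_i)$ be an orthonormal basis of $L^2[0,T]$ and put $Y_i=\sqrt M\sigma_w^{-1}\int\varphi_i\,d\hat Z$. Then
$$Y=\sum_{j=1}^MU^j+W,\qquad |U^j|\le\rho:=\sqrt{\kappa/M}. \tag{1}$$
Here $U^j_i=(\sigma_w\sqrt M)^{-1}\int\varphi_i(t)h(X^j_t)\,dt$, and $W$ has independent standard Gaussian coordinates. With $F^j=f(X_T^j)$, the numbers $R_M$ and $R^{\rm lin}$ are the optimal and the optimal affine errors for estimating
$$S=M^{-1/2}\sum_j(F^j-\mathsf EF^j)$$
from $Y$.

## 3. Lower bound and cutoff

The first theorem bounds the error of every estimator. Its constant does not depend on the state space, the dynamics or the prior. It is proved in Appendix A.2.

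**Theorem 3.1.** *For every $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ with the following property. If $\kappa\ge1$ and*
$$8\pi^2M\ge(1+\epsilon)\,\kappa\log M, \tag{2}$$
*then every model of Section 2.1 satisfies*
$$R_M\ \ge\ R^{\rm lin}-C_\epsilon\,\frac{\kappa}{M}.$$

Neither the constant $8\pi^2$ nor the order $\kappa/M$ can be improved. This is the content of the next theorem, proved in Appendix A.6.

**Theorem 3.2.** *Fix $\epsilon\in(0,1)$ and let $M_*=\kappa\log\kappa/(8\pi^2)$. There is a constant $C_\epsilon$ such that, for all sufficiently large $\kappa$:*

*(i) if $1\le M\le(1-\epsilon)M_*$, then $\ \Gamma(\kappa,M)\ge1-C_\epsilon\kappa^{-\epsilon/4}$;*

*(ii) if $M\ge(1+\epsilon)M_*$, then $\ \dfrac{\kappa}{40M}\le\Gamma(\kappa,M)\le C_\epsilon\dfrac{\kappa}{M}$.*

*Both statements remain true if the supremum defining $\Gamma$ is restricted to finite-state chains.*

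**Remark 1.** The benefit of nonlinear filtering drops from $1-o(1)$ to order $1/\log\kappa$ as $M$ crosses $M_*$. This is an asymptotic worst-case statement: the extremal models depend on $\kappa$, and $M_*$ exceeds $\kappa$ only when $\log\kappa>8\pi^2$. Since $\kappa$ grows with $T$, no uniformity in the horizon is claimed.

**Remark 2.** Theorem 3.1 applies while $Y$ is still far from Gaussian in Fisher information. Take scalar $U^j=\pm\rho$ with equal probabilities. Testing the score against $\sin(\pi(Y-M\rho)/\rho)$ shows that the Fisher information $I(Y)$ satisfies
$$\operatorname{Var}(Y)\,I(Y)\ge\pi^2Me^{-\pi^2M/\kappa}.$$
The left side equals one for a Gaussian. The right side diverges along $M\sim cM_*$ for every $0<c<8$.

## 4. Collective feedback particle filter

Consider a finite state space, with rate matrix $\mathcal A$. Let $p_t$ be the law of $X_t$ and put $\Sigma(p)=\operatorname{diag}(p)-pp^\top$.

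Besides $\hat Z$, the filter of [8, Proposition 2] uses two second-moment inputs $V_t$ and $\hat V_t$. As quadratic variation rates, these are constants with $V_t+\hat V_t=\sigma_w^2$. The filter is therefore the Itô equation
$$d\pi_t=\mathcal A^\top\pi_t\,dt+\sigma_w^{-2}\Sigma(\pi_t)h\,(d\hat Z_t-h^\top\pi_t\,dt),\qquad\pi_0=p_0, \tag{3}$$
on the probability simplex. The collective FPF is designed to reproduce $\pi_t$. Its accuracy is described by the next proposition, proved in Appendix A.3.

**Proposition 2.** *For every fixed finite-state model, the limit $R^{\rm cf}=\lim_{M\to\infty}M\,\mathsf E|\pi_T(f)-\mu_T(f)|^2$ exists, and*
$$R^{\rm cf}\ge\tfrac12\operatorname{Var}f(X_T).$$
*For a constant state that is uniform on $\{\pm1\}$, with $h(x)=f(x)=x$, one has $R^{\rm cf}=\frac12(1+e^{-2\kappa})$ and $R^{\rm lin}=1/(1+\kappa)$.*

**Remark 3.** The error of (3) can thus be reduced by an arbitrarily large factor. To do so, replace $\Sigma(\pi_t)$ in the gain by the solution of
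$$\dot\Pi=\mathcal A^\top\Pi+\Pi\mathcal A+Q_t-\sigma_w^{-2}\Pi hh^\top\Pi,\qquad\Pi_0=\Sigma(p_0),$$
where $Q_t$ is the covariance rate of the martingale part of one agent's indicator vector. This is the classical Kalman–Bucy filter for the chain, and it attains $R^{\rm lin}$. Under the assumptions of Theorem 3.1, any further improvement is at most $C_\epsilon\kappa/M$.

## 5. Examples

Let $w_1,\dots,w_d:[0,T]\to\{\pm1\}$ be orthogonal step functions. In both examples the state is $X_t=(t,I,s,F)$. The variables $I,s,F$ are independent and constant in time, $I$ is uniform on $\{1,\dots,d\}$, and $s,F$ are uniform signs. The target function is $f(X_T)=F$. In (1), take $\varphi_i=w_i/\sqrt T$ for $i\le d$.

### 5.1 Below the threshold

Let $M_0=\lfloor(1-\epsilon)M_*\rfloor$, $d=\lceil\sqrt{M_0}\,\rceil$, $\alpha=\kappa^{-\epsilon/8}$, and
$$h(X_t)=(1-\alpha)\,s\,w_I(t)+\frac\alpha d\,F\sum_{i=1}^dw_i(t).$$
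The first term is clutter that hides $F$ from every linear filter. Summed over the agents, however, the clutter lies on a lattice, so a periodic function of the data removes it.

**Proposition 3.** *Fix $\epsilon\in(0,1)$. For large $\kappa$, this model has $R^{\rm lin}\ge1-C_\epsilon\kappa^{-\epsilon/4}$, and $R_M\le C_\epsilon\kappa^{-\epsilon/4}$ for all $M\le M_0$.*

### 5.2 Above the threshold

Let $d=\lceil\kappa\rceil$ and $h(X_t)=\mathbf 1_{\{F=1\}}\,s\,w_I(t)$. The target now affects the received energy but is uncorrelated with the signal.

**Proposition 4.** *For $M\ge\kappa\ge1$, this model has $R^{\rm lin}-R_M\ge\kappa/(40M)$.*

These two propositions are proved in Appendices A.4 and A.5.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Condition on the state paths. The vector of increments on the $k$th interval, divided by $\sigma_w\sqrt{T/n}$, is $\mathcal N(m_k,I_M)$ with $|m_k|^2\le M\kappa/n$. Center its coordinates, permute them uniformly at random, and call the result $\zeta_k$. The $\zeta_k$ are conditionally independent of each other and of $\hat Z$, and the data are a function of $(\hat Z,\zeta)$.

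Let $m',m''$ be independent random permutations of the centered $m_k$. Then $\langle m',m''\rangle$ has mean zero and modulus at most $M\kappa/n$. Relative to the standard Gaussian on $\mathbf 1^\perp$, the law of $\zeta_k$ therefore satisfies
$$1+\chi^2=\mathsf Ee^{\langle m',m''\rangle}\le\cosh(M\kappa/n).$$
Since $\cosh(M\kappa/n)^n\to1$, replacing $\zeta$ by independent noise changes the joint law by $o(1)$ in total variation. The target is bounded, so $\liminf R_{M,n}\ge R_M$.

Conversely, the data determine the piecewise linear interpolation of $\hat Z$, which converges uniformly to $\hat Z$. Bounded continuous functionals of $\hat Z$ are dense in $L^2$, so $\limsup R_{M,n}\le R_M$. ∎

### A.2 Proof of Theorem 3.1

The idea is to imitate a translation of $Y$ by exchanging agents. One exchange costs an Euler–Maclaurin remainder of about $e^{-2\pi^2/\rho^2}$. At most about $\sqrt M$ exchanges are needed, and their errors can be made to add in mean square. The total, $M^{1/4}e^{-2\pi^2/\rho^2}$, is small under (2).

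#### A.2.1 Reduction

Constants $C$ depend only on $\epsilon$. Put
$$\theta=\epsilon/20,\qquad\eta=e^{-\theta/\rho^2},\qquad\gamma=M^{-1/4-\theta}.$$
By (2), $\eta\le M^{-\theta/80}$. Since $R^{\rm lin}-R_M\le1$, we may assume that $\rho$ is below a small constant depending on $\epsilon$. Then $M\ge\rho^{-2}$ is large.

Both risks are limits of the risks based on finitely many coordinates of $Y$. For fixed $M$, both are also continuous under $L^2$ perturbations of the bounded pair $(F^j,U^j)$. For $R_M$, this holds because estimators may be taken bounded and a shift by $y$ moves a standard Gaussian by at most $|y|$ in total variation. For $R^{\rm lin}$, it holds because the optimal coefficient vector has norm at most one.

We may therefore assume that $Y$ is finite-dimensional and that $(F^j,U^j)=(F_{x_j},v_{x_j})$. Here the types $x_j$ are i.i.d. with a fully supported law $P$ on a finite set, and $|v_x|\le\rho$. Write $P(\cdot)$ for the average over $x$, and $\bar v=P(v)$. Norms of functions of $x$ refer to $P$.

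Let $\langle u,Y-\mathsf EY\rangle$ be the best affine estimator of $S$. Its residual is
$$r=M^{-1/2}\sum_j\psi_{x_j}-\langle u,W\rangle,\qquad\psi_x=F_x-P(F)-\sqrt M\langle u,v_x-\bar v\rangle .$$
Since $r$ is orthogonal to $Y$,
$$P(\psi)=0,\qquad u=\sqrt M\,P(\psi v),\qquad\|\psi\|_2^2+|u|^2=\mathsf Er^2\le1. \tag{4}$$
Also $|\psi|\le4\rho\sqrt M$, which gives $\mathsf Er^4\le C$. Finally, $R^{\rm lin}-R_M=\|\mathsf E[r|Y]\|_2^2$, so the goal is
$$\|\mathsf E[r|Y]\|_2\le C\rho. \tag{5}$$

#### A.2.2 Weights

Let $\xi$ be a random vector and $a(\omega)$ a function of the frequency $\omega$. A *weight* of $a$ on $\xi$ is a real square-integrable random variable $\alpha$ such that
$$\mathsf E[\alpha e^{i\langle\omega,\xi\rangle}]=a(\omega)\,\mathsf Ee^{i\langle\omega,\xi\rangle}\quad\text{for all }\omega .$$
Let $\|a\|_\xi$ be the least $L^2$ norm of a weight. The minimal weight is $\mathsf E[\alpha|\xi]$. By uniqueness of Fourier transforms it is unique, and hence linear in $a$. For a family $(a_x)$, define
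$$\|a\|_\xi^*=\sqrt M\,\sup_{\|w\|_2\le1}\|P(wa)\|_\xi .$$

Write
$$[v]=i\langle\omega,v\rangle,\qquad\phi=P(e^{[v]}),\qquad d_x=e^{[v_x]}-\phi,\qquad z_x=[v_x-\bar v].$$
Let $N_s$ denote an independent $\mathcal N(0,sI)$ vector. For an integer $m\ge M/2$, put $\xi_s=v_{x_1}+\dots+v_{x_m}+N_s$. The rules and lemmas below hold uniformly in $m$ and in the law $P$.

**(W1)** By the triangle inequality, $\|P(wa)\|_\xi\le\|w\|_1\max_x\|a_x\|_\xi$. Hence, for any set $\mathcal B$ of types,
$$\|a\mathbf 1_{\mathcal B}\|_\xi^*\le\sqrt{MP(\mathcal B)}\,\max_{x\in\mathcal B}\|a_x\|_\xi .$$

**(W2)** For independent $\xi$ and $\xi'$,
$$\|ab\|_{\xi+\xi'}\le\|a\|_\xi\|b\|_{\xi'},\qquad\|ab\|^*_{\xi+\xi'}\le\|a\|_\xi^*\max_x\|b_x\|_{\xi'} .$$
Indeed, the product of the minimal weights $\alpha,\alpha'$ is a weight. For the second bound, the conditional second moment of $P(w\alpha'\alpha)$ given $\xi'$ is at most $(\|a\|_\xi^*)^2P(w^2\alpha'^2)/M$. Taking $b=1$ shows that adding an independent summand increases neither norm.

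**(W3)** For an entire function $g=\sum g_nz^n$ with real coefficients, put $|g|_\sigma=\sum|g_n|\sqrt{n!}\,\sigma^n$. Then
$$\|g([v])\|_{N_s}\le|g|_{|v|/\sqrt s}.$$
This holds because $[v]^n$ has the Hermite weight $(|v|/\sqrt s)^n\,\mathrm{He}_n\big(\langle v,N_s\rangle/(|v|\sqrt s)\big)$. In particular, $\|e^{[v]}-1\|_{N_\theta}\le C\rho$ whenever $|v|\le C\rho$.

**(W4)** $\|d\|^*_{\xi_\theta}\le C$. Indeed, a weight of $P(wd)$ is $m^{-1}\sum_{j\le m}(w_{x_j}-P(w))$ times the minimal weight of $\phi$ on $N_\theta$.

**(W5)** Let $\xi,N_\theta,U$ be independent, with $|U|\le C\rho$. If a finite signed measure $\mathfrak m$ has Fourier transform $a(\omega)\,\mathsf Ee^{i\langle\omega,\xi+N_\theta\rangle}$, then for bounded measurable $G$,
$$\Big|\int G\,d\mathfrak m\Big|\le C\|a\|_\xi\,\|G(\xi+N_\theta+U)\|_2 .$$
Indeed, with $\alpha$ the minimal weight of $a$, comparison of Fourier transforms shows that the integral equals
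$$\mathsf E\big[\alpha\,e^{-\langle U,N_\theta\rangle/\theta-|U|^2/(2\theta)}\,G(\xi+N_\theta+U)\big].$$

#### A.2.3 An Euler–Maclaurin estimate

**Lemma A.1.** *Fix an integer $J\ge1$ and $0<\lambda<2\pi$, and let $\ell(t)=\sum_{1\le j<J}(-1)^{j-1}t^j/j$. For each $\sigma\in(0,1]$ there are a real polynomial $\beta$ and an entire function $\chi$ such that*
$$z=\ell(e^z-1)+(e^z-1)^J\beta(z)+\chi(z),$$
$$|\beta|_\sigma\le C_{J,\lambda},\qquad|\chi|_\sigma\le C_{J,\lambda}\,e^{-\lambda^2/(2\sigma^2)} .$$

*Proof.* In this proof, constants depend on $J$ and $\lambda$. The function $B(z)=(z-\ell(e^z-1))/(e^z-1)^J$ is analytic in $|z|<2\pi$. Fix $R\in(\lambda,2\pi)$. The Taylor coefficients of $B$ satisfy $|B_n|\le CR^{-n}$.

Take $k=\lfloor\lambda^2/\sigma^2\rfloor$ and $\beta=\sum_{n<k}B_nz^n$. For $n\le k$ we have $\sqrt{n!}\,\sigma^n\le\lambda^n$, so $|\beta|_\sigma\le C$.

Define $\chi$ by the stated identity. It vanishes to order at least $k$ at zero, and $|\chi(z)|\le Ce^{J|z|}(|z|/R)^k$ for $|z|\ge2R$. Cauchy's estimate on $|z|=2R+l$ gives
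$$|\chi_{k+l}|\le CR^{-k}e^{Jl}(2R+l)^{-l}.$$
Moreover, $\sqrt{(k+l)!}\,\sigma^{k+l}\le\sqrt{k!}\,\sigma^k(\lambda+\sqrt l)^l$. Summing over $l\ge0$ and applying Stirling's formula,
$$|\chi|_\sigma\le C\sqrt{k!}\,(\sigma/R)^k\le C(k+1)^{1/4}(\lambda/R)^ke^{-k/2}\le Ce^{-\lambda^2/(2\sigma^2)}.\qquad∎$$

#### A.2.4 A first bound

**Lemma A.2.** *There is a decomposition $z_x=a_x+b_x$ with $\|a\|^*_{\xi_{3\theta}}\le C$ and $\max_x\|b_x\|_{\xi_{3\theta}}\le C\eta$.*

*Proof.* Apply Lemma A.1 with $J=1$, $\lambda^2=8$ and $\sigma=2\rho/\sqrt\theta$. It gives
$$[v_x-v_{x'}]=(d_x-d_{x'})\,g_{xx'}+\chi([v_x-v_{x'}]),\qquad g_{xx'}=e^{-[v_{x'}]}\beta([v_x-v_{x'}]).$$
By (W2) and (W3), $\|g_{xx'}\|_{N_{2\theta}}\le C$, and the $\chi$ term has norm at most $C\eta$ on $N_\theta$.

Average over $x'\sim P$, and let $b_x$ be the average of the $\chi$ term. What remains is $a_x=d_xP(g_{x\cdot})-P(d\,g_{x\cdot})$. The first family has bounded $*$-norm by (W2) and (W4). The same rules bound each member of the second family by $C/\sqrt M$, so (W1) applies to it. ∎

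Take $m=M-1$. By (4), the measure $\mathsf E[r;\,Y\in dy]$ has Fourier transform $a(\omega)\,\mathsf Ee^{i\langle\omega,\xi_1\rangle}$, where
$$a=\sqrt M\,P(\psi e^{[v]})-[u]\phi=\sqrt M\,P(\psi zg),\qquad g_x=\int_0^1e^{[\bar v]+sz_x}\,ds-\phi .$$
Since $\|g_x\|_{N_\theta}\le C\rho$, Lemma A.2 together with (W1), (W2) and (W5) yields
$$\|\mathsf E[r|Y]\|_2\le C\rho\,\big(1+\sqrt M\|\psi\|_1\eta\big).$$
This proves (5) unless
$$\sqrt M\|\psi\|_1\eta>1. \tag{6}$$
Assume (6) from now on. Then $\eta>M^{-1/2}$, which means $\rho^2>2\theta/\log M$.

#### A.2.5 The sharp decomposition

Lemma A.2 loses in the exponent because differences of signals can have length $2\rho$. The next lemma measures the signals from a suitable center. It pays for this by adding a small Poisson number of fictitious agents.

**Lemma A.3.** *There is an independent random vector $\Xi$ such that, with $\tilde\xi_s=\xi_s+\Xi$:*

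*(a) the laws of $\xi_1$ and $\tilde\xi_1$ are within $C\eta^{1/4}$ in total variation;*

*(b) there is a decomposition $z_x=a_x+b_x$ with $\|a\|^*_{\tilde\xi_{1-2\theta}}\le C$ and $\max_x\|b_x\|_{\tilde\xi_{1-2\theta}}\le C\gamma$.*

*Proof.* **The center.** Among functions $w$ with $0\le w\le M\eta$ and $P(w)=1$, let $w^*$ minimize $|P(wv)|$, and put $c=P(w^*v)$. By convexity, $\langle c,P(wv)-c\rangle\ge0$ for all such $w$.

Let $\mathcal B=\{x:\langle c,v_x-c\rangle<0\}$. Then $P(\mathcal B)<1/(M\eta)$, since otherwise $w=\mathbf 1_{\mathcal B}/P(\mathcal B)$ would violate the preceding inequality. For $x\notin\mathcal B$,
$$|v_x-c|^2=|v_x|^2-|c|^2-2\langle c,v_x-c\rangle\le\rho^2. \tag{7}$$

Put $\zeta_x=[v_x-c]$, $t_x=e^{\zeta_x}-1$ and $\delta=P(t)$. Since $[c-\bar v]=P(w^*z)$ and $\|w^*\|_2^2\le M\eta$, Lemma A.2 gives $\|[c-\bar v]\|_{\xi_{3\theta}}\le C\sqrt\eta$. With $g_x=\int_0^1e^{s\zeta_x}ds$, we have $\delta=P(zg)-[c-\bar v]P(g)$. Therefore
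$$\|\delta\|_{\xi_{4\theta}}\le C(M^{-1/2}+\eta+\sqrt\eta)\le C\sqrt\eta. \tag{8}$$

**The fictitious agents.** The characteristic function of $v_x-c$ under $P$ is $1+\delta$. By (8), adding one independent copy of this vector to $\xi_1$ costs at most $C\sqrt\eta$ in total variation.

Let $J=\lceil320/\theta\rceil$ and $n_0=\eta^{-1/4}$. Let $\Xi$ be the sum of $J$ independent blocks, each consisting of a Poisson$(n_0)$ number of such copies. The total cost is at most $CJn_0\sqrt\eta$, which proves (a).

On a block with $N$ terms, $N/n_0-1$ is a weight of $\delta$, because
$$\mathsf E[(N/n_0-1)(1+\delta)^N]=\delta e^{n_0\delta}.$$
This weight has norm $n_0^{-1/2}$. Hence
$$\|\delta^J\|_\Xi\le\eta^{J/8}\le M^{-1/2}. \tag{9}$$

**The decomposition.** Apply Lemma A.1 with this $J$, with $\lambda^2=4\pi^2(1-\theta)$, and with $\sigma=\rho/\sqrt{1-4\theta}$. For $x\notin\mathcal B$, (7) and (2) give
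$$\|\beta(\zeta_x)\|_{N_{1-4\theta}}\le C,\qquad\|\chi(\zeta_x)\|_{N_{1-4\theta}}\le CM^{-(1+\epsilon)(1-5\theta)/4}\le C\gamma .$$
Define $a_x=z_x$ for $x\in\mathcal B$. For $x\notin\mathcal B$, define
$$a_x=\big\{\ell(t_x)-\ell(\delta)\big\}+\big\{t_x^J-\delta^J\big\}\beta(\zeta_x)+\delta^J\beta(\zeta_x).$$
Each part has bounded $*$-norm on $\tilde\xi_{1-2\theta}$:

- On $\mathcal B$, Lemma A.2 and (W1) give the bound $C+C\eta\sqrt{MP(\mathcal B)}\le C$.
- Since $t_x-\delta=e^{-[c]}d_x$, each expression in braces is $d_x$ times a linear combination of exponentials $e^{[v]}$ with $|v|\le C\rho$. The absolute values of the coefficients sum to at most $C$. Apply (W2), with $d$ on $\xi_\theta$, the combination on $N_\theta$, and $\beta$ on $N_{1-4\theta}$.
- The last term is bounded by (9), (W2) and (W1).

By Lemma A.1,
$$b_x:=z_x-a_x=(\chi(\zeta_x)+k_0)\,\mathbf 1_{\{x\notin\mathcal B\}},\qquad k_0=\ell(\delta)+[c-\bar v].$$
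The function $k_0$ does not depend on $x$. Averaging over $x$ and using $P(z)=0$ gives
$$P(\mathcal B^c)\,\|k_0\|_{\tilde\xi_{1-2\theta}}\le CM^{-1/2}+C\gamma\le C\gamma .$$
Since $P(\mathcal B^c)\ge\frac12$, this proves (b). ∎

#### A.2.6 Replacing agents by their mean

**Lemma A.4.** *Let $w\ge0$ with $P(w)=1$, and let $x_1',\dots,x_n'$ be further independent types with law $wP$. Put $H=\xi_1+\sum_{i\le n}v_{x_i'}$ and $A=n\|w\|_2/\sqrt M$. For every measurable $G$ with $|G|\le1$,*
$$\big|\mathsf EG(H)-\mathsf EG(\xi_1+nP(wv))\big|\le C\big(\rho A\|G(H)\|_2+A^2+\sqrt n\,\gamma+\eta^{1/4}\big).$$

*Proof.* **Splitting the signals.** Let $Ly$, $\alpha_x$ and $\alpha_x'$ be the minimal weights on $\tilde\xi_{1-2\theta}$ of $[y]$, $a_x$ and $b_x$, with $a,b$ from Lemma A.3. The map $L$ is linear, and
$$\big(L(v_x-\bar v),\tfrac\gamma\rho(v_x-\bar v)\big)=(\alpha_x,0)+\big(\alpha_x',\tfrac\gamma\rho(v_x-\bar v)\big).$$
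In the direct sum of $L^2$ and Euclidean space, project both terms on the right orthogonally onto the subspace $\{(Ly,\frac\gamma\rho y)\}$. This defines vectors with $v_x-\bar v=v_x^0+v_x^1$. The projection is a linear contraction, so
$$\|[v^0]\|^*_{\tilde\xi_{1-2\theta}}\le C,\qquad\|Lv_x^1\|_2\le C\gamma,\qquad|v_x^1|\le C\rho .$$
It follows that $|v_x^0|\le C\rho$ as well.

**Replacing $v^0$.** We use Lindeberg's method. Put $y_0=P(wv^0)$. Let $H_i$ be $H+\Xi$ with $v^0_{x_1'},\dots,v^0_{x_i'}$ each replaced by $y_0$. One replacement changes the characteristic function of the affected summand by
$$P\big(w\,e^{[\bar v+v^1]}(e^{[v^0]}-e^{[y_0]})\big)=P\big(w\,[v^0-y_0]\,g\big),$$
where
$$g_x=\int_0^1e^{[\bar v+v_x^1+y_0+s(v_x^0-y_0)]}\,ds-1 .$$
Subtracting $1$ is allowed because $P(w(v^0-y_0))=0$.

We have $\|g_x\|_{N_\theta}\le C\rho$. By (W2), both $P(w[v^0]g)$ and $[y_0]P(wg)$ have norm at most $C\rho\|w\|_2/\sqrt M$ on $\tilde\xi_{1-\theta}$. Apply (W5), with $U$ the modified $i$th summand:
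$$|\mathsf EG(H_{i-1})-\mathsf EG(H_i)|\le C\rho\|w\|_2M^{-1/2}\,\|G(H_i)\|_2. \tag{10}$$

Let $K=\max_i\|G(H_i)\|_2$. Applying (10) to $G^2$ and summing gives $K^2\le\|G(H_0)\|_2^2+C\rho AK$. Thus $K\le\|G(H_0)\|_2+C\rho A$. Summing (10) for $G$ now gives
$$|\mathsf EG(H_0)-\mathsf EG(H_n)|\le C\rho A\|G(H_0)\|_2+CA^2 .$$

**Replacing $v^1$.** We have $H_n=\tilde\xi_1+nP(wv)+y$, where $y=\sum_i(v^1_{x_i'}-P(wv^1))$. For fixed $y$, the identity $e^{[y]}-1=[y]\int_0^1e^{s[y]}ds$ shows that deleting $y$ changes the expectation of $G$ by at most $\|Ly\|_2$. The summands of $y$ are independent and centered, so $\mathsf E\|Ly\|_2^2\le Cn\gamma^2$.

Finally, remove $\Xi$ by Lemma A.3(a). Expectations change by at most $C\eta^{1/4}$, and $\|G(H_0)\|_2\le\|G(H)\|_2+C\eta^{1/8}$. The inequality $A\eta^{1/8}\le A^2+\eta^{1/4}$ completes the proof. ∎

#### A.2.7 Conclusion of the proof

Put
$$\tau=M^{-\theta/640},\qquad\nu=\tfrac12\tau\sqrt M\|\psi\|_1 .$$
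Then $\eta\le\tau^8$, and (6) gives $\tau^{-2}\le\nu\le\sqrt M/2$.

Let $P_\tau=(1+\tau\psi/\sqrt M)P$ and $P_\pm=2\psi_\pm P/\|\psi\|_1$. These are probability laws, and
$$P=(1-\tfrac\nu M)P_\circ+\tfrac\nu MP_-,\qquad P_\tau=(1-\tfrac\nu M)P_\circ+\tfrac\nu MP_+$$
for a common law $P_\circ\ge P/2$. Let $Y'$ be the observation (1) with types drawn from $P_\tau$, translated by $-\tau u$. We compare $Y'$ with $Y$ in two ways, using a function $|G|\le1$.

**First comparison.** In either mixture, the number $N$ of agents from the second component is Binomial$(M,\nu/M)$, and $\mathsf P(N>M/2)\le M^{-1/2}$. Given $N\le M/2$, apply Lemma A.4 with base law $P_\circ$, with $m=M-N$ and $n=N$, and with $w=dP_\pm/dP_\circ$.

Since $\|w\|^2_{L^2(P_\circ)}\le8/\|\psi\|_1^2$, we have $A\le\sqrt2\,\tau N/\nu$, and so $\mathsf EA^2\le4\tau^2$. Also $\gamma\,\mathsf E\sqrt N\le M^{-\theta}\le\tau^2$. Averaging over $N$ with the Cauchy–Schwarz inequality gives
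$$|\mathsf EG(Y)-\mathsf EG(\xi_1+NP_-(v))|\le C(\rho\tau\|G(Y)\|_2+\tau^2),$$
$$|\mathsf EG(Y')-\mathsf EG(\xi_1+NP_+(v)-\tau u)|\le C(\rho\tau\|G(Y')\|_2+\tau^2).$$
By (4), $\nu(P_+(v)-P_-(v))=\tau u$. The two translations of $\xi_1$ therefore differ by $(N/\nu-1)\tau u$, whose mean length is at most $\tau/\sqrt\nu\le\tau^2$. Since $\xi_1$ contains a standard Gaussian summand,
$$|\mathsf EG(Y')-\mathsf EG(Y)|\le C\rho\tau\big(\|G(Y)\|_2+\|G(Y')\|_2\big)+C\tau^2. \tag{11}$$

**Second comparison.** We have $\mathsf EG(Y')=\mathsf E[\Lambda G(Y)]$, where
$$\Lambda=e^{-\tau\langle u,W\rangle-\tau^2|u|^2/2}\prod_j\big(1+\tau\psi_{x_j}/\sqrt M\big).$$
Direct computation gives $\mathsf E\Lambda^2\le e^{\tau^2\mathsf Er^2}$ and $\mathsf E[\Lambda r]=\tau\,\mathsf Er^2$. Hence $\|\Lambda-1-\tau r\|_2\le\tau^2$. Applied to $G^2$, this also gives $\|G(Y')\|_2\le\|G(Y)\|_2+\tau$.

Substitute these facts in (11) and divide by $\tau$. By homogeneity, every bounded $G$ satisfies
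$$|\mathsf E[rG(Y)]|\le C\rho\|G(Y)\|_2+C\tau\|G\|_\infty .$$
Let $g=\mathsf E[r|Y]$ and choose $G(Y)=g\,\mathbf 1\{|g|\le\tau^{-1/3}\}$. Since $\mathsf Eg^4\le C$,
$$\|g\|_2^2\le C\rho\|g\|_2+C\tau^{2/3}.$$
Finally, $\tau^{2/3}\le C/\log M\le C\rho^2$ by (6). This proves (5) and the theorem. ∎

### A.3 Proof of Proposition 2

Let $\mu_t$ be the empirical distribution of the states. Put $a_t=\sqrt M(\mu_t-p_t)$, $b_t=\sqrt M(\pi_t-p_t)$ and $K(p)=\sigma_w^{-2}\Sigma(p)h$. Then
$$da=\mathcal A^\top a\,dt+dB,\qquad db=\mathcal A^\top b\,dt+K(\pi_t)\big(h^\top(a-b)\,dt+\sigma_w\,d\bar W\big).$$
Here $B$ is a martingale with covariance rate $Q_t\succeq0$, and $\bar W$ is an independent standard Wiener process. Neither $Q_t$ nor $\Sigma_t:=\operatorname{Cov}(a_t)=\Sigma(p_t)$ depends on $M$.

The function $K$ is bounded and Lipschitz on the simplex, and $a_t$ has bounded fourth moments. The Burkholder and Gronwall inequalities bound the fourth moments of $b_t$ on $[0,T]$, uniformly in $M$. Thus $K(\pi_t)-K(p_t)$ is $O(M^{-1/2})$ in $L^4$. By Gronwall's inequality again, replacing $K(\pi_t)$ by $K_t=K(p_t)$ changes $b_T$ by $O(M^{-1/2})$ in $L^2$.

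It follows that $R^{\rm cf}=f^\top C_Tf$, where, with $D_t=\mathcal A^\top-K_th^\top$,
$$\dot C=DC+CD^\top+Q+\sigma_w^2KK^\top,\qquad C_0=\Sigma_0 .$$
Since $Kh^\top\Sigma=\sigma_w^2KK^\top$, the equation $\dot\Sigma=\mathcal A^\top\Sigma+\Sigma\mathcal A+Q$ can be written as
$$\dot\Sigma=D\Sigma+\Sigma D^\top+Q+2\sigma_w^2KK^\top .$$
Therefore $\Delta=C-\frac12\Sigma$ solves $\dot\Delta=D\Delta+\Delta D^\top+\frac12Q$ with $\Delta_0=\frac12\Sigma_0$. Variation of constants gives $\Delta_T\succeq0$.

In the two-state example, the error variance solves $\dot C=(1-2C)/\sigma_w^2$ with $C_0=1$. The value of $R^{\rm lin}$ follows by regressing $X^1$ on $Z^1_T$. ∎

### A.4 Proof of Proposition 3

First take $M=M_0$. The coordinates of (1) with $i>d$ are pure noise. For $i\le d$,
$$Y_i=(1-\alpha)\rho N_i+\frac{\alpha\sqrt\kappa}{d}\,S+W_i,\qquad N_i=\sum_js^j\mathbf 1_{\{I^j=i\}}\in\mathbb Z .$$
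The $N_i$ are centered, uncorrelated and independent of $S$, with variance $M/d$. Hence
$$R^{\rm lin}=\Big(1+\frac{\alpha^2\kappa/d}{1+(1-\alpha)^2\kappa/d}\Big)^{-1}\ge1-\frac{\alpha^2}{(1-\alpha)^2}.$$

The nonlinear estimator averages characters of the dual lattice, a device familiar from [1]. Put $\omega=2\pi/((1-\alpha)\rho)$ and $b=\omega\alpha\sqrt\kappa/d$, so that $b\sim2\pi\alpha$. Define
$$\hat S=\frac{e^{\omega^2/2}}{bd}\sum_{k=1}^d\sin(\omega Y_k).$$
The integers $N_k$ drop out, and
$$\hat S=b^{-1}\operatorname{Im}\big(e^{ibS}(1+\Delta)\big),\qquad\Delta=\frac{e^{\omega^2/2}}d\sum_ke^{i\omega W_k}-1 .$$
For large $\kappa$, we have $d\ge\sqrt\kappa$ and
$$e^{\omega^2}\le\kappa^{(1-\epsilon)/(2(1-\alpha)^2)}\le C\kappa^{(1-\epsilon)/2}.$$
Thus $\mathsf E|\Delta|^2\le e^{\omega^2}/d\le C\kappa^{-\epsilon/2}$. Since $|\hat S-S|\le b^2|S|^3/6+|\Delta|/b$ and $\mathsf ES^6\le15$,
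$$R_{M_0}\le C\big(\alpha^4+\alpha^{-2}\kappa^{-\epsilon/2}\big)\le C\kappa^{-\epsilon/4}.$$

It remains to show that $R_M$ is nondecreasing in $M$ for a fixed model. This is the argument of Dembo, Kagan and Shepp [3]. Let $g_M=\mathsf E[F^1-\mathsf EF^1\mid Z^1+\dots+Z^M]$, so that $R_M=\operatorname{Var}F^1-M\|g_M\|_2^2$.

The variable $g_M$ is a centered symmetric function of i.i.d. paths. Conditioning on $m\le M$ of them retains the fraction $\binom mk/\binom Mk\le m/M$ of the variance of its $k$th Hoeffding component. Also, $F^1$ and $g_M$ are conditionally independent given $Z^1+\dots+Z^m$. Hence
$$\|g_M\|_2^2=\mathsf E[g_mg_M]\le\sqrt{m/M}\,\|g_m\|_2\|g_M\|_2,$$
which gives $R_m\le R_M$. ∎

### A.5 Proof of Proposition 4

The signal $U^j$ is centered and uncorrelated with $F^j$, so $R^{\rm lin}=1$. Let $\mathcal E=\sum_{i\le d}Y_i^2$. Then
$$\mathsf E[S\mathcal E]=\sqrt M\,\mathsf E\big[F^1|U^1|^2\big]=\frac{\kappa}{2\sqrt M}.$$
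Expand $\mathcal E$ into squares and cross products of the independent centered summands in (1). These terms are uncorrelated, and they give
$$\operatorname{Var}\mathcal E\le2d\Big(1+\frac\kappa{2d}\Big)^2+M\operatorname{Var}|U^1|^2\le9\kappa+\frac{\kappa^2}{4M}\le10\kappa .$$
Regressing $S$ on $\mathcal E$ yields $1-R_M\ge(\mathsf E[S\mathcal E])^2/\operatorname{Var}\mathcal E\ge\kappa/(40M)$. ∎

### A.6 Proof of Theorem 3.2

Part (i) follows from Proposition 3. For large $\kappa$, the condition $M\ge(1+\epsilon)M_*$ implies $M\ge\kappa$. It also implies (2) with $\epsilon/2$ in place of $\epsilon$, because $M/\log M$ is increasing and $\log M_*\sim\log\kappa$. Part (ii) then follows from Theorem 3.1 and Proposition 4.

To obtain finite-state chains, replace the clock $t$ in the examples by $T\min(N_t,L)/L$, where $N$ is a Poisson process of rate $L/T$, independent for each agent. As $L\to\infty$, the signals converge in $L^2$. For fixed $\kappa$ and $M$, both risks then converge, by the continuity noted in A.2.1. ∎
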